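\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\that}{\widehat{\theta}_T}
\newcommand{\lhat}{\widehat{\lambda}_T}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A Short Analysis of Primal-Dual Learning of Mixture Policies]{A Short Proof of the Sample Complexity of Projection-Free Primal-Dual Learning of Mixture Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the stochastic primal-dual method of Badiei Khuzani, Vasudevan, Ren and Xing for combining base policies in a Markov decision process (MDP), and give a short, self-contained proof of its sample complexity. The cost of the output policy is at most the Lagrangian at one explicit multiplier. The mirror descent inequality and one application of Markov's inequality then finish the proof. With the original learning rate, the error after $T$ rounds is $\mathcal{O}(T^{-1/2}\ln T)$, which implies the original $\eps^{-4}$ bound. With tuned inputs, $\mathcal{O}(m(1-\gamma)^{-2}\eps^{-2})$ queries suffice for $m$ actions and discount $\gamma$, whatever the number of states. We also show that the original statement needs two qualifications. Its benchmark must be the optimum of the approximate linear program, and its hidden constant can be uniform in the number of states only for small enough $\eps$.
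\end{abstract}
\maketitle

\section{Introduction}

A Markov decision process describes a controller whose actions incur costs and drive a random state. When there are too many states to search over all policies, one can try to combine a few policies that are already known to work well. Banijamali \textit{et al.} \cite{BAGV} do this through a linear program over affine combinations of the occupation measures of these base policies.

Badiei Khuzani, Vasudevan, Ren and Xing \cite{KVRX} solve that program by a projection-free primal-dual method. Consider an MDP with $n$ states, $m$ actions, discount $\gamma$, mixing time $\tmix$ and feature matrix $\Psi$. Their main result \cite[Thm.~3.4]{KVRX} says that the method finds an $\eps$-optimal policy with probability $1-\rho$ in $T=\Omega(T_\eps)$ rounds, where
\begin{equation}\label{eq:Teps}
T_\eps=\frac{\tmix^4\,nm\,\|\Psi\|_{*,2}^4}{(1-\gamma)^4\eps^4}.
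\end{equation}
Their argument bounds the objective and the constraint violation separately, and then converts the violation into a loss through a mixing lemma. We observe that only a weighted sum of these two quantities matters, and that this sum is a value of the Lagrangian.

\subsection{Main Contributions}
\begin{itemize}
\item We prove the sample complexity theorem from two lemmas of a few lines each and a second moment estimate. The proof needs no exponential concentration inequality, optimal multiplier or mixing argument.
\item The same proof gives a better rate, and a number of queries that does not depend on $n$.
\item We show by one example that the two qualifications in our statement cannot be removed.
\end{itemize}

\subsection{Connections to Prior Works}
The dual approximate linear program (ALP) was analyzed through penalty functions in \cite{ABM,ABCM,BAGV}. The ideas we combine are known. Choosing the multiplier after seeing the output policy is the device of Cheng \textit{et al.} \cite{CTBG}. The identity behind Lemma~\ref{lem:cost} is the performance difference lemma \cite{KL}, applied to a signed measure. Lemma~\ref{lem:md} is the standard mirror descent inequality \cite{BT}, and its use for stochastic saddle point problems follows Nemirovski \textit{et al.} \cite{NJLS}.

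\subsection{Paper Outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:prior} compares them with earlier analyses. Section~\ref{sec:proofs} contains the whole proof of the main theorem. The appendix gives some variants and the counterexample.

\section{Preliminaries}\label{sec:prelim}

\textit{Notations and Definitions}. We write $x=x_+-x_-$, where $x_\pm\ge0$ are the entrywise positive and negative parts. We fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$, and put $\|\Psi\|_{*,2}=\max_{\|y\|_2\le1}\|\Psi^\top y\|_*$. The Bregman divergence of a convex function $\omega$ is
\[
D_\omega(w;w')=\omega(w)-\omega(w')-\langle\nabla\omega(w'),w-w'\rangle .
\]
If $\omega$ is $\sigma$-strongly convex, then $D_\omega(w;w')\ge\frac\sigma2\|w-w'\|^2$.

\subsection{Markov Decision Processes}
Vectors in $\R^{nm}$ are indexed by state-action pairs $z=(s,a)$. Let $P\in\R^{nm\times n}$ be the transition matrix, and define $Q\in\R^{nm\times n}$ by $(Qv)(s,a)=v(s)$. The costs satisfy $|c(z)|\le\bar c$ for a known $\bar c\ge1$. The initial distribution is a row vector $\alpha$, and $\gamma\in(0,1)$.

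A policy $\pi$ plays $a$ in state $s$ with probability $\pi_a(s)$. Averaging $P$ and $c$ over the action gives $P^\pi\in\R^{n\times n}$ and $c^\pi\in\R^n$. The value function, state distribution and occupation measure of $\pi$ are
\[
v^\pi=(I-\gamma P^\pi)^{-1}c^\pi,\qquad
\mu^\pi=(1-\gamma)\alpha(I-\gamma P^\pi)^{-1},\qquad
\xi^\pi(s,a)=\mu^\pi(s)\pi_a(s).
\]
Since $c^\top\xi^\pi=\mu^\pi c^\pi$, $(\xi^\pi)^\top Q=\mu^\pi$ and $(\xi^\pi)^\top P=\mu^\pi P^\pi$, we have
\begin{equation}\label{eq:flow}
c^\top\xi^\pi=(1-\gamma)\alpha v^\pi,\qquad (\xi^\pi)^\top(Q-\gamma P)=(1-\gamma)\alpha .
\end{equation}
In \cite{KVRX}, $\mu^\pi$ is given by the same formula, but it is also treated as the stationary distribution of $P^\pi$. Appendix~\ref{app:variants} covers that second reading.

\subsection{Approximate Linear Programming}
The columns $\psi^1,\dots,\psi^d$ of $\Psi\in\R^{nm\times d}$ are the occupation measures of $d$ base policies, and $\Psi(z)\in\R^d$ denotes row $z$. Let
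\[
\Theta=\{\theta\in\R^d:\|\theta\|\le R,\ \one^\top\theta=1\}.
\]
The ALP, which is assumed feasible, is
\begin{equation}\label{eq:alp}
\min\{c^\top\Psi\theta:\ \theta\in\Theta,\ \Psi\theta\ge0\}.
\end{equation}
Let $\theta^*$ be a minimizer and put $\xi^*=\Psi\theta^*$. This is the benchmark used in \cite[Def.~2.8 and Prop.~3.1]{KVRX}.

Each $\theta\in\Theta$ defines a policy $\pi^\theta$, with $\pi^\theta_a(s)$ proportional to $(\Psi\theta)_+(s,a)$. It is uniform at any state where these weights all vanish. We write $\xi^\theta$ for its occupation measure.

\subsection{Assumptions}
We keep the assumptions of \cite{KVRX}.
\begin{itemize}
\item[\textbf{(A.1)}] \textsc{(Mixing)} There is an integer $\tmix\ge1$ such that, for every $\pi$, each row of $(P^\pi)^{\tmix}$ is within $1/4$ of $\mu^\pi$ in total variation.
\item[\textbf{(A.2)}] \textsc{(Ergodicity)} For all $\pi$ and $s$, we have $1/(n\sqrt\kappa)\le\mu^\pi(s)\le\sqrt\kappa/n$.
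\item[\textbf{(A.3)}] \textsc{(Sampling Oracle)} The vector $c$ is unknown. A query at $z$ returns $c(z)$ and a sample of the next state.
\end{itemize}
From (A.1) the main proof uses only $\tmix\ge1$. From (A.2) it uses only the upper bound for the base policies.

\section{Stochastic Primal-Dual Proximal Algorithm}\label{sec:alg}

\subsection{Stochastic Primal-Dual Algorithm}
The Lagrangian of \eqref{eq:alp} and the set of multipliers are
\[
\Lag(\theta,\lambda)=(c-\lambda)^\top\Psi\theta,\qquad
\Lambda=\{\lambda\in\R^{nm}_+:\|\lambda\|_2\le\beta\}.
\]
The radius in \cite{KVRX} is $\max\{\beta,(1-\gamma)^{-1}\}$, which equals $\beta$ for all our choices.

Let $\phi$ be a continuous, $1$-strongly convex Legendre function on the ball $\|\theta\|\le R$. Thus $\phi$ is differentiable inside the ball, and its gradient blows up at the boundary. For the Euclidean norm, $-R\sqrt{R^2-\|\theta\|_2^2}$ is an example. The algorithm takes as inputs the radius $\beta$, a modulus $\sigma\phi$ with $\sigma>0$, and learning rates $\eta_t>0$. Put
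\[
q=\frac1d\sum_{i=1}^d\psi^i,\qquad S_1=\sum_{t<T}\eta_t,\qquad S_2=\sum_{t<T}\eta_t^2 .
\]

\medskip
\noindent\textbf{Algorithm 1} (\cite{KVRX}). Start from $\lambda_0=0$ and $\theta_0\in\Theta$ with $\|\theta_0\|<R$. For $t=0,\dots,T-1$, draw $z_t\sim q$ independently, query $c(z_t)$, and set
\begin{align}
g_t&=\big(c(z_t)-\lambda_t(z_t)\big)\,\Psi(z_t)/q(z_t),\notag\\
\theta_{t+1}&=\argmin_{\theta\in\Theta}\big\{\eta_t\langle g_t,\theta\rangle+\sigma D_\phi(\theta;\theta_t)\big\},\label{eq:primal}\\
\lambda_{t+1}&=\argmin_{\lambda\in\Lambda}\big\{\eta_t\langle\Psi\theta_t,\lambda\rangle+\tfrac12\|\lambda-\lambda_t\|_2^2\big\}.\label{eq:dual}
\end{align}
Form the averages $(\that,\lhat)=S_1^{-1}\sum_{t<T}\eta_t(\theta_t,\lambda_t)$ and output $\pi^{\that}$.
\medskip

The Legendre property keeps $\theta_t$ inside the ball. Hence \eqref{eq:primal} amounts to
\[
\sigma\nabla\phi(\theta_{t+1})=\sigma\nabla\phi(\theta_t)-\eta_tg_t+\zeta_t\one,
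\]
with the scalar $\zeta_t$ fixed by $\one^\top\theta_{t+1}=1$. This is the projection-free update of \cite{KVRX}.

Step \eqref{eq:dual} is the Euclidean projection of $\lambda_t+\eta_t\nabla_\lambda\Lag(\theta_t,\lambda_t)$ onto $\Lambda$, which is how the proof in \cite{KVRX} describes it. We have corrected two misprints in the formulas displayed there: $\nabla_\lambda\Lag$ equals $-\Psi\theta$, and the projection takes the positive part before rescaling.

\subsection{Analysis of Efficiency}
Fix $\rho\in(0,1)$ and define
\[
A=\max_{z:\,q(z)>0}\frac{\|\Psi(z)\|_*}{q(z)},\qquad
D=\max_{\theta\in\Theta}D_\phi(\theta;\theta_0),\qquad
H=\frac{2\bar c}{1-\gamma},\qquad
\ell=A\beta\Big(\frac{8\sqrt\kappa}{n\rho}\Big)^{1/2}.
\]
The constant $A$ is that of \cite{KVRX}, and $A\le d$ for every $p$-norm. The constant $D$ is finite and no larger than the diameter used there.

\begin{proposition}\label{prop:gap}
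\textsc{(High Probability Bound on the Duality Gap)}
Let $\beta\ge H\sqrt{nm}$ and fix $\theta\in\Theta$. With probability at least $1-\rho$, simultaneously for all $\lambda\in\Lambda$,
\begin{equation}\label{eq:gap}
\Lag(\that,\lambda)-\Lag(\theta,\lhat)\le\frac1{S_1}\Big[\sigma D+\frac{\|\lambda\|_2^2}{2}+\frac{\ell^2S_2}{2}\Big(\frac1\sigma+\frac{R^2}{\beta^2}\Big)+2R\ell\sqrt{S_2}\Big].
\end{equation}
\end{proposition}

The next lemma connects the Lagrangian to the cost of a policy.

\begin{lemma}\label{lem:cost}
\textsc{(Cost of the Induced Policy)}
For every $\theta\in\Theta$,
\[
|c^\top\xi^\theta-c^\top\Psi\theta|\le H\|(\Psi\theta)_-\|_1 .
\]
\end{lemma}

The theorem in \cite{KVRX} does not specify the inputs of the algorithm or what its hidden constant depends on. Part (i) below uses the modulus and learning rate of the original proof, with a constant $\beta$. Part (ii) gives a constant that involves none of the quantities in \eqref{eq:Teps}.

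\begin{theorem}\label{thm:main}
\textsc{(PAC Sample Complexity)}
Assume \textup{(A.1)--(A.3)} and run Algorithm~1 with $\beta=H\sqrt{nm}$. In each of the following cases, the excess cost $\Delta_T=c^\top\xi^{\that}-c^\top\xi^*$ satisfies the stated bounds with probability at least $1-\rho$.
\begin{itemize}
\item[(i)] If $\sigma=1$ and $\eta_t=1/\sqrt{t+1}$, then
\[
\Delta_T\le K\,\frac{1+\ln T}{\sqrt T},\qquad K=D+\tfrac12\beta^2+\tfrac12(1+R^2)\ell^2+2R\ell .
\]
Hence $\Delta_T\le\eps$ whenever $T\ge(4K/\eps)^4$. For all sufficiently small $\eps$, it is enough that $T\ge T_\eps$.
\item[(ii)] If $\sigma=\beta^2$ and $\eta_t=\beta^2/(\ell\sqrt T)$, then $\Delta_T\le\eps$ whenever
\begin{equation}\label{eq:nfree}
T\ge\frac{Cm}{(1-\gamma)^2\eps^2},\qquad C=\frac{32\sqrt\kappa\,\bar c^{\,2}A^2\big(D+(1+R)^2\big)^2}{\rho}.
\end{equation}
In particular, $T\ge CT_\eps$ suffices for all $\eps\le\eps_0:=\tmix\sqrt n\,\|\Psi\|_{*,2}^2/(1-\gamma)$.
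\end{itemize}
\end{theorem}

One could read \cite[Thm.~3.4]{KVRX} more strongly in two ways. The symbol $\xi^*$ is introduced there for the optimum over all policies, and one could ask for a constant uniform in both $n$ and $\eps$. Both readings are false.

\begin{proposition}\label{prop:sharp}
\textsc{(Necessity of the Qualifications)}
There is a family of MDPs indexed by $n$, satisfying \textup{(A.1)--(A.3)} with fixed $m,d,\gamma,\tmix,\kappa,\bar c,R,A,D$, for which the following hold.
\begin{itemize}
\item[(i)] For even $n$ and some cost vector, every policy $\pi^\theta$ costs $1/2$ more than the best policy of the MDP.
\item[(ii)] Fix $C'>0$, and let $\eps\to0$ and $\eps/\eps_0\to\infty$ as $n\to\infty$. Consider any algorithm that makes $\lceil C'T_\eps\rceil$ queries and outputs a policy $\pi^\theta$. For some cost vector, it achieves $c^\top\xi^\theta\le c^\top\xi^*+\eps$ with probability at most $1/2+o(1)$.
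\end{itemize}
\end{proposition}

So the range $\eps\le\eps_0$ in Theorem~\ref{thm:main}(ii) cannot in general be enlarged by more than a constant factor.

\section{Connection to Prior Works}\label{sec:prior}

The analysis in \cite{KVRX} bounds the optimal multipliers, and controls the noise with Orlicz norms and the Azuma--Hoeffding and Bernstein inequalities. It then estimates the violation $V(\theta)=\frac12\|(\Psi\theta)_-\|_2$ by a case analysis, and applies the mixing lemma of \cite{ABM}. The estimate for $V$ contains a term of order $1/\beta$, so $\beta$ must grow with $T$. This is the source of the exponent $4$ in \eqref{eq:Teps}. We never estimate $V$, and a fixed $\beta$ is enough.

Up to its constant, Lemma~\ref{lem:cost} is known. Banijamali \textit{et al.} \cite{BAGV}, following \cite{ABM}, use the bound $\|\xi^\theta-\Psi\theta\|_1\le3\|(\Psi\theta)_-\|_1/(1-\gamma)$; see also \cite{ABCM}. We need only the difference of the two costs, and for this there is an exact formula.

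The closest argument is that of Cheng \textit{et al.} \cite[Prop.~4]{CTBG}, later used in \cite{NO}. Jin and Sidford \cite{JS} give a related analysis with separate primal and dual learning rates, whose ratio corresponds to our $\sigma$. These works treat other algorithms, which keep the measure nonnegative and dualize the flow constraints. They sample both gradients, so a multiplier chosen in hindsight is correlated with the noise it multiplies. In Algorithm~1 the flow constraints hold exactly and the dual gradient is exact, so that difficulty does not arise.

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:gap}}
Both updates are instances of the following lemma.

\begin{lemma}\label{lem:md}
\textsc{(Mirror Descent Inequality)}
Let $\omega$ be $\sigma$-strongly convex, for some norm, on a convex set $\mathcal W$. Let $w_{t+1}$ minimize $\eta_t\langle u_t,\cdot\rangle+D_\omega(\cdot\,;w_t)$ over $\mathcal W$, with $\omega$ differentiable at every $w_t$. Then, for all $w\in\mathcal W$,
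\[
\sum_{t<T}\eta_t\langle u_t,w_t-w\rangle\le D_\omega(w;w_0)+\frac1{2\sigma}\sum_{t<T}\eta_t^2\|u_t\|_*^2 .
\]
\end{lemma}

\begin{proof}
First-order optimality of $w_{t+1}$ and the definition of $D_\omega$ give
\begin{align*}
\eta_t\langle u_t,w_{t+1}-w\rangle&\le\langle\nabla\omega(w_{t+1})-\nabla\omega(w_t),w-w_{t+1}\rangle\\
&=D_\omega(w;w_t)-D_\omega(w;w_{t+1})-D_\omega(w_{t+1};w_t).
\end{align*}
Young's inequality and strong convexity give
\[
\eta_t\langle u_t,w_t-w_{t+1}\rangle\le\frac{\eta_t^2}{2\sigma}\|u_t\|_*^2+D_\omega(w_{t+1};w_t).
\]
Add the two inequalities and sum over $t$.
\end{proof}

Let $\E_t$ denote expectation given $z_0,\dots,z_{t-1}$. Rows of $\Psi$ with $q(z)=0$ vanish, so $\E_tg_t=\Psi^\top(c-\lambda_t)$. Therefore
\[
\Lag(\theta_t,\lambda)-\Lag(\theta,\lambda_t)=\langle g_t,\theta_t-\theta\rangle+\langle\Psi\theta_t,\lambda_t-\lambda\rangle+\langle\E_tg_t-g_t,\theta_t-\theta\rangle .
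\]
Multiply by $\eta_t$, sum over $t$, and apply Lemma~\ref{lem:md} to \eqref{eq:primal} and to \eqref{eq:dual}. On every sample path and for every $\lambda\in\Lambda$, we obtain
\begin{equation}\label{eq:path}
S_1\big[\Lag(\that,\lambda)-\Lag(\theta,\lhat)\big]\le\sigma D+\frac W{2\sigma}+\frac{\|\lambda\|_2^2}2+\frac12\sum_{t<T}\eta_t^2\|\Psi\theta_t\|_2^2+M,
\end{equation}
where
\[
W=\sum_{t<T}\eta_t^2\|g_t\|_*^2,\qquad M=\sum_{t<T}\eta_t\langle\E_tg_t-g_t,\theta_t-\theta\rangle .
\]
Neither $W$ nor $M$ depends on $\lambda$.

By (A.2), $q(z)\le\sqrt\kappa/n$. We also have $|(\Psi\theta_t)(z)|\le ARq(z)$ and $\|c-\lambda_t\|_2\le\bar c\sqrt{nm}+\beta\le2\beta$. Hence
\begin{align}
\|\Psi\theta_t\|_2^2&\le A^2R^2\sum_zq(z)^2\le A^2R^2\frac{\sqrt\kappa}n\le\frac{R^2\ell^2}{\beta^2},\label{eq:dualgrad}\\
\E_t\|g_t\|_*^2&\le A^2\sum_zq(z)\big(c(z)-\lambda_t(z)\big)^2\le4A^2\beta^2\frac{\sqrt\kappa}n=\frac{\rho\ell^2}2.\notag
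\end{align}
The terms of $M$ are martingale differences, and the $t$-th has conditional variance at most $4R^2\eta_t^2\,\E_t\|g_t\|_*^2$. Thus $\E[W+M^2/(4R^2)]\le\rho\ell^2S_2$. By Markov's inequality, with probability at least $1-\rho$,
\begin{equation}\label{eq:event}
W\le\ell^2S_2\qquad\text{and}\qquad M\le2R\ell\sqrt{S_2}.
\end{equation}
Substituting \eqref{eq:dualgrad} and \eqref{eq:event} into \eqref{eq:path} gives \eqref{eq:gap}. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}
Put $x=\Psi\theta$ and $\pi=\pi^\theta$, and consider the advantage function
\[
u=c+\gamma Pv^\pi-Qv^\pi .
\]
Since $\|v^\pi\|_\infty\le\bar c/(1-\gamma)$, we have $\|u\|_\infty\le H$. The equation $v^\pi=c^\pi+\gamma P^\pi v^\pi$ says that $\sum_a\pi_a(s)u(s,a)=0$ for each $s$. As $x_+(s,\cdot)$ is a multiple of $\pi(s)$, possibly zero, it follows that $u^\top x_+=0$.

The vector $x$ is an affine combination of occupation measures, so $x^\top(Q-\gamma P)=(1-\gamma)\alpha$ by \eqref{eq:flow}. Consequently,
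\[
c^\top x-c^\top\xi^\pi=c^\top x-(1-\gamma)\alpha v^\pi=u^\top x=-u^\top x_- ,
\]
and $|u^\top x_-|\le H\|x_-\|_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\lambda$ equal $H$ on the coordinates where $\Psi\that$ is negative, and $0$ elsewhere. Then $\|\lambda\|_2\le H\sqrt{nm}$, so $\lambda\in\Lambda$. Lemma~\ref{lem:cost} gives
\[
c^\top\xi^{\that}\le c^\top\Psi\that+H\|(\Psi\that)_-\|_1=\Lag(\that,\lambda).
\]
Also $\Lag(\theta^*,\lhat)\le c^\top\xi^*$, because $\lhat$ and $\xi^*$ are nonnegative. Hence
\[
\Delta_T\le\Lag(\that,\lambda)-\Lag(\theta^*,\lhat),
\]
and it remains to evaluate \eqref{eq:gap}.

(i) Here $S_1\ge\sqrt T$, $1\le S_2\le1+\ln T$ and $\beta\ge1$, which gives the first bound. That bound is at most $4KT^{-1/4}$, since $1+\ln T\le4T^{1/4}$. It is also $o(T^{-1/4})$, while $\eps$ is a fixed multiple of $T_\eps^{-1/4}$. This gives the last claim.

(ii) Here $S_1=\beta^2\sqrt T/\ell$ and $S_2=\beta^4/\ell^2$, so
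\[
\Delta_T\le\big(D+1+\tfrac12R^2+2R\big)\frac\ell{\sqrt T},\qquad
\ell^2=\frac{32\sqrt\kappa\,\bar c^{\,2}A^2m}{\rho(1-\gamma)^2}.
\]
Thus \eqref{eq:nfree} implies $\Delta_T\le\eps$. The last claim follows from $\tmix\ge1$ and
\begin{equation}\label{eq:compare}
T_\eps=\Big(\frac{\eps_0}\eps\Big)^2\frac{\tmix^2\,m}{(1-\gamma)^2\eps^2}.
\end{equation}
This completes the proof. \qed

\section{Concluding Remarks}

Once $\Lambda$ contains the cube $[0,H]^{nm}$, the excess cost of the output policy is bounded by a duality gap, and the sample complexity follows from elementary convex analysis. The bound \eqref{eq:nfree} counts oracle queries only. Each round still updates all $nm$ multipliers, so the running time does depend on the number of states.

\appendix
\section{}

The proof of Theorem~\ref{thm:main} does not use this appendix.

\subsection{Variants of Theorem~\ref{thm:main}}\label{app:variants}

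\subsubsection*{Stationary distributions}
Suppose that $\mu^\pi$ is instead the stationary distribution of $P^\pi$. Only Lemma~\ref{lem:cost} needs a new proof. Now $x=\Psi\theta$ satisfies $x^\top(P-Q)=0$ and $\one^\top x=1$. Put $\pi=\pi^\theta$, $J=c^\top\xi^\pi$ and $f=c^\pi-J\one$, and write $\osc=\max-\min$.

By (A.1), any two rows of $(P^\pi)^{\tmix}$ are within $1/2$ in total variation. Hence
\[
\osc\big((P^\pi)^tf\big)\le2\bar c\,2^{-\lfloor t/\tmix\rfloor}.
\]
Each vector $(P^\pi)^tf$ has mean zero under $\mu^\pi$. So $h=\sum_{t\ge0}(P^\pi)^tf$ converges, with $h=f+P^\pi h$ and $\osc h\le4\bar c\tmix$. The vector $u=c-J\one+(P-Q)h$ therefore satisfies
\[
\|u\|_\infty\le6\bar c\tmix,\qquad u^\top x_+=0,\qquad u^\top x=c^\top x-J .
\]
Thus Lemma~\ref{lem:cost} holds with $H=6\bar c\tmix/(1-\gamma)$. With this $H$, part (i) of the theorem is unchanged, and the threshold in \eqref{eq:nfree} is multiplied by $9\tmix^2$. By \eqref{eq:compare}, $T\ge9CT_\eps$ suffices for $\eps\le\eps_0$.

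\subsubsection*{Logarithmic dependence on $\rho$}
Proposition~\ref{prop:gap} also holds, without (A.2), for $\ell=A\beta\sqrt{32\ln(e/\rho)}$. Indeed, $\|\Psi\theta_t\|_2\le AR\le R\ell/\beta$ and $\|g_t\|_*\le2A\beta\le\ell$ on every path. The increments of $M$ are bounded in absolute value by $b_t=8RA\beta\eta_t$. The Azuma--Hoeffding inequality
\[
\mathbb P(M\ge r)\le\exp\Big(-\frac{r^2}{2\sum_tb_t^2}\Big),
\]
with $r=2R\ell\sqrt{S_2}$, gives \eqref{eq:event}. Part (i) then holds with this $\ell$, and part (ii) needs $\mathcal O\big(nm\ln(e/\rho)(1-\gamma)^{-2}\eps^{-2}\big)$ rounds.

\subsubsection*{Expanded efficiency}
For every $\theta\in\Theta$, Lemma~\ref{lem:cost} gives
\[
\Lag(\theta,\lhat)\le c^\top\Psi\theta+2\beta V(\theta)\le c^\top\xi^\theta+4\beta V(\theta).
\]
Apply Proposition~\ref{prop:gap} at a minimizer of the middle expression. The theorem then holds with $c^\top\xi^*$ replaced by $\inf_{\theta\in\Theta}[c^\top\xi^\theta+4\beta V(\theta)]$. For $\eps\le1/(4\beta)$, this gives the inequality of \cite[Def.~2.9]{KVRX}.

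\subsubsection*{A growing radius}
The choice suggested in \cite{KVRX} is $\beta=\mathcal O(T^{1/4})$. Take $\sigma=\beta=T^{1/4}\ge H\sqrt{nm}$ and $\eta_t=1/\sqrt{t+1}$. Then $\ell=\mathcal O(\beta)$ and $\|\lambda\|_2^2\le H^2nm$, so \eqref{eq:gap} gives $\Delta_T=\mathcal O(T^{-1/4}\ln T)$, the rate announced there. For $\sigma=1$ and $\beta=T^{1/4}$, neither \eqref{eq:gap} nor the objective bound of \cite[Prop.~3.1]{KVRX} tends to zero, since both contain a term of order $\beta^2T^{-1/2}\ln T$. We make no claim for that combination.

\subsection{Proof of Proposition~\ref{prop:sharp}}
Take $m=d=2$, $\gamma=1/2$, $\bar c=1$, the Euclidean norm and $R=2$, and fix $\phi$ and $\theta_0$. Let $\alpha$ and all rows of $P$ be uniform, and let base policy $i$ always play action $i$. Every $\mu^\pi$ is uniform under either reading, so
\[
\tmix=\kappa=1,\qquad A=2,\qquad\|\Psi\|_{*,2}=\frac1{\sqrt n},\qquad T_\eps=\frac{32}{n\eps^4},\qquad\eps_0=\frac2{\sqrt n}.
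\]
Let $c(s,1)=0$ and $c(s,2)=y_s\in\{-1,1\}$, and let $\bar y$ be the average of the $y_s$. A policy $\pi^\theta$ plays action $2$ with the same probability $p$ in every state, so it costs $p\bar y$. Moreover, $c^\top\xi^*=\min\{0,\bar y\}$.

(i) If $\bar y=0$, then every $\pi^\theta$ costs $0$. Playing action $2$ exactly where $y_s=-1$ costs $-1/2$.

(ii) Here $n\eps^2\to\infty$, so $T=\lceil C'T_\eps\rceil$ satisfies $T\eps^2\to0$. Draw a uniform sign $b$, and then draw the $y_s$ independently with mean $4b\eps$. By Chebyshev's inequality, $b\bar y>2\eps$ with probability at least $1-1/(4n\eps^2)=1-o(1)$. On this event, an $\eps$-optimal output has $p<1/2$ if $b=1$ and $p>1/2$ if $b=-1$. It therefore identifies $b$.

Each query reveals at most one new $y_s$. So the output is a randomized function of $T$ signs that, given $b$, are independent with mean $4b\eps$. The Kullback--Leibler divergence between the two laws of these signs is
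\[
\mathrm{KL}=4T\eps\ln\frac{1+4\eps}{1-4\eps}=\mathcal O(T\eps^2)=o(1).
\]
By Pinsker's inequality, their total variation distance is at most $\sqrt{\mathrm{KL}/2}=o(1)$. Hence $b$ is identified with probability at most $1/2+o(1)$. The success probability averaged over $y$ is thus at most $1/2+o(1)$, and the same bound holds for some fixed $y$. \qed

\end{document}
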